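# A Short Proof of Convergence for an Ordinal Optimization Algorithm in Separable Convex Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cassandras, Dai, and Panayiotou proved that their comparison-driven algorithm for discrete resource allocation converges in probability to the optimum. They assume separable and strictly convex costs, a unique optimum, consistent estimates over observation periods that tend to infinity, and a uniformly positive probability of rejecting a reallocation that leaves the cost unchanged. We give a short, self-contained proof of this theorem. Each user is assigned an interval of marginal costs, and an intersection property of these intervals is shown to survive every step based on correct comparisons. This yields an integer potential and reduces convergence to a one-step inequality. The proof also allows nonstrict convexity and multiple optima, in which case convergence is to the optimal set.**

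***Index Terms*—Drift analysis, ordinal comparison, resource allocation, stochastic optimization.**

## I. Introduction

Assigning buffer slots to parallel queues, or channels to the cells of a radio network, means dividing $K$ identical resources among $N$ users. If the cost of each user depends only on its own share, the problem is

$$(\mathbf{RA})\qquad \min_{s\in\mathcal S}\ \sum_{l=1}^N L_l(n_l),\qquad \mathcal S=\Big\{s=[n_1,\dots,n_N]\in\mathbb Z_{\ge0}^N:\ \sum_l n_l=K\Big\}.$$

For known convex costs, (**RA**) is solved by classical marginal analysis [3]–[5]. In a stochastic system, however, the costs often have to be estimated during operation. Ordinal optimization [6], [7] addresses this situation by using only the order of the estimates. In this spirit, Cassandras, Dai, and Panayiotou [1] proposed an algorithm that moves one resource at a time within a set of active users, which shrinks and is periodically restored. Their main result [1, Th. 5] is that the allocation converges in probability to the optimum.

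The proof in [1] rests on five probabilistic lemmas. It introduces four sequences of error probabilities, chooses time windows whose growth is tuned to three of them, and sums over sample paths within and across these windows. A sequel [2] treats the rate of convergence and, as we recall it, almost sure convergence under further conditions. We could not consult the text of [2], and we know of no other proof of [1, Th. 5].

In this paper, we prove the theorem by examining a single step of the algorithm. No windows, sums over paths, or Markov property are needed. Our contribution is the interval invariant of Lemma 3.1 and the potential built from it. The invariant has a precursor in the proof of [1, Th. 3], which compares removed users at the end of a noise-free run. The other ingredients are known, and we prove them where they are needed. Theorem 1 is the optimality criterion of Gross [3] (also [1, Th. 1]), proved by a Lagrange multiplier argument as in [4], [5]. Lemma 4.1 is essentially [1, Lemma 4.1]. Deducing convergence from the expected decrease of a potential goes back to Foster [8], and the form we use is known as multiplicative drift [9].

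Section II expresses optimality in terms of intervals. Section III establishes the invariant, and Section IV proves the main theorem. Section V shows by example that the assumption on ties cannot be omitted, and Section VI concludes. The lemmas are proved in the appendices.

## II. Interval Characterization of Optimal Allocations

Let $N\ge2$ and $K\ge1$, the other cases being trivial. For $1\le n\le K$, put $\Delta L_l(n)=L_l(n)-L_l(n-1)$, and set $\Delta L_l(0)=-\infty$ and $\Delta L_l(K+1)=+\infty$. We retain the labels that the assumptions have in [1]. The following two are in force throughout.

**A1)** The cost is $L(s)=\sum_l L_l(n_l)$, with real-valued $L_l$ into which any weights have been absorbed.

**A2)** $\Delta L_l(n)\le\Delta L_l(n+1)$ for all $l$ and $0\le n\le K$.

In [1], the inequality in A2) is required to be strict. Let $\mathcal S^*$ be the set of optimal allocations. Given $s\in\mathcal S$, associate with user $l$ the interval of extended real numbers

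$$I_l=[a_l,b_l],\qquad a_l=\Delta L_l(n_l),\qquad b_l=\Delta L_l(n_l+1).$$

If $s'$ results from moving one resource from user $i$ to user $j\ne i$, then

$$L(s')-L(s)=b_j-a_i. \tag{1}$$

**Theorem 1:** Under A1) and A2), an allocation is optimal if and only if every two of its intervals meet.

*Proof:* If two intervals are disjoint, say $b_j<a_i$, then $n_i\ge1$ and (1) gives a cheaper allocation. Conversely, if every two intervals meet, the finite number $\lambda=\max_l a_l$ lies in all of them. By A2),

$$L_l(m)-L_l(n_l)\ge\lambda(m-n_l),\qquad 0\le m\le K.$$

For any $s'\in\mathcal S$, take $m=n_l'$ and sum over $l$ to obtain $L(s')-L(s)\ge0$. ■

## III. The Algorithm with Correct Comparisons

A *state* is a pair $x=(s,\mathcal C)$, where $s\in\mathcal S$ and $\mathcal C$ is a nonempty subset of $\mathcal U=\{1,\dots,N\}$. There are three kinds of step. If $|\mathcal C|=1$, the step is a *reset*, which replaces $\mathcal C$ by $\mathcal U$ and keeps $s$. Otherwise, two distinct users $i,j\in\mathcal C$ are selected, and the step is one of the following:

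- a *transfer*, which moves one resource from $i$ to $j$ and keeps $\mathcal C$;
- a *removal*, which deletes $j$ from $\mathcal C$ and keeps $s$.

We call a step *correct* if it is a reset, or if it satisfies

$$a_j\le a_l\le a_i\quad\text{for all } l\in\mathcal C, \tag{2}$$

$$b_j\le a_i\ \text{ for a transfer},\qquad a_i\le b_j\ \text{ for a removal}. \tag{3}$$

When $a_i=b_j$, both decisions satisfy (3). A transfer with $a_i=b_j$ is called *neutral*.

### A. Properties of Correct Steps

Call a state *clean* if the interval of each user outside $\mathcal C$ meets all the other intervals. In particular, every state with $\mathcal C=\mathcal U$ is clean.

**Lemma 3.1:** Under A1) and A2), the following hold.

- **P1:** A correct step does not increase the cost.
- **P2:** A correct step takes a clean state to a clean state.
- **P3:** If $(s,\mathcal C)$ is clean and $|\mathcal C|=1$, then $s\in\mathcal S^*$.

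*Proof:* See Appendix I.

*Remark:* The lemma also proves the deterministic result [1, Th. 3]. The noise-free algorithm starts with $\mathcal C=\mathcal U$, makes correct steps, chooses removal when $a_i=b_j$, and stops when $|\mathcal C|=1$. Each step lowers either $L(s)$ or $|\mathcal C|$ and keeps the other, so the algorithm stops. By P2 and P3, its final allocation is optimal.

## IV. The Algorithm with Noisy Comparisons

Let $\tilde L_l^t(n)$ be an estimate of $L_l(n)$ from an observation period of length $t$. Step $k$ uses a period of length $f(k)$, where $f(k)\to\infty$ as in [1]. Define $\tilde a_l$ and $\tilde b_l$ like $a_l$ and $b_l$, with $\tilde L_l^{f(k)}$ in place of $L_l$ and with the same infinite boundary values.

The process $x_k=(s_k,\mathcal C_k)$ of [1, (28)–(32)] moves from $x_k$ to $x_{k+1}$ as follows.

1. If $|\mathcal C_k|=1$, make a reset.
2. Otherwise, select distinct $i,j\in\mathcal C_k$ that respectively maximize and minimize $\tilde a_l$ over $\mathcal C_k$, breaking ties by any rule. Make the transfer if $\tilde a_i>\tilde b_j$, and the removal otherwise.

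A transfer requires $\tilde a_i>-\infty$, hence $n_i\ge1$, so the allocation stays in $\mathcal S$. The assumptions on the estimates are those of [1].

**A4)** For all $l$ and $n$, $\tilde L_l^t(n)\to L_l(n)$ almost surely as $t\to\infty$.

**A5)** There is a $p_0\in(0,1]$ such that the users $i,j$ selected at step $k$ satisfy

$$\operatorname{Prob}\big[\tilde a_i\le\tilde b_j\ \big|\ a_i=b_j,\ x_k=x\big]\ge p_0$$

for all $k$ and all states $x$ with $|\mathcal C|>1$, whenever the conditioning event has positive probability.

We use A5) only through the following consequence: given the current state, a neutral transfer has probability at most $1-p_0$.

### A. Properties of the Noisy Process

Let $\epsilon_k$ be the probability that step $k$ is not correct.

**Lemma 4.1:** If A4) holds and $f(k)\to\infty$, then $\epsilon_k\to0$.

*Proof:* See Appendix II.

Next, let $r(s)$ be the number of allocations strictly cheaper than $s$, and define the potential

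$$V(s,\mathcal C)=\begin{cases}0, & s\in\mathcal S^*,\\ r(s)+|\mathcal C|, & s\notin\mathcal S^*\text{ and the state is clean},\\ r(s)+|\mathcal C|+N, & s\notin\mathcal S^*\text{ and the state is not clean}.\end{cases} \tag{4}$$

The extra term $N$ pays for the growth of $\mathcal C$ at a reset. The potential is an integer between $0$ and $B=|\mathcal S|+2N$, and it vanishes exactly when $s$ is optimal.

**Lemma 4.2:** Under A1) and A2), a correct step does not increase $V$. If, moreover, it starts with $V>0$ and is not a neutral transfer, it decreases $V$ by at least one.

*Proof:* See Appendix II.

### B. Convergence of the Noisy Process

**Theorem 2:** Assume A1), A2), A4), A5), and $f(k)\to\infty$. Then, from any initial state,

$$\lim_{k\to\infty}\operatorname{Prob}[s_k\in\mathcal S^*]=1.$$

In particular, if the optimum $s^*$ is unique, then $s_k\to s^*$ in probability, which is [1, Th. 5].

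*Proof:* Write $V_k=V(x_k)$ and $v_k=E[V_k]$. Let $F_k$ be the event that step $k$ is not correct. Let $G_k$ be the event that $V_k>0$ and step $k$ is not a neutral transfer. On every sample path,

$$V_{k+1}\le V_k-\mathbf 1[G_k]+B\,\mathbf 1[F_k]. \tag{5}$$

Outside $F_k$, this is Lemma 4.2. On $F_k$, it holds because $V_k\ge\mathbf 1[G_k]$ and $V_{k+1}\le B$.

Conditioning on $x_k$ and applying A5), and then using $V_k\le B$, we get

$$\operatorname{Prob}[G_k]\ge p_0\operatorname{Prob}[V_k>0]\ge p_0v_k/B.$$

Taking expectations in (5) therefore gives

$$v_{k+1}\le\theta v_k+B\epsilon_k,\qquad \theta=1-p_0/B\in(0,1). \tag{6}$$

By Lemma 4.1, $\limsup v_k\le\theta\limsup v_k$. Since $0\le v_k\le B$, this forces $v_k\to0$. Finally, $\operatorname{Prob}[s_k\notin\mathcal S^*]=\operatorname{Prob}[V_k\ge1]\le v_k$. ■

The same inequality gives quantitative information. In view of [2], we claim no priority for conclusions of this kind.

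**Corollary 4.1:** Under the assumptions of Theorem 2,

$$\operatorname{Prob}[s_k\notin\mathcal S^*]\le B\Big(\theta^k+\sum_{h=0}^{k-1}\theta^{k-1-h}\epsilon_h\Big). \tag{7}$$

If also $\sum_k\epsilon_k<\infty$, then almost surely $s_k\in\mathcal S^*$ for all large $k$.

*Proof:* Iterating (6) gives (7). If $\sum_k\epsilon_k<\infty$, the right side of (7) is summable over $k$, and the Borel–Cantelli lemma applies. ■

## V. An Example on the Role of Ties

Assumption A5) cannot be omitted, even with strictly convex costs and a unique optimum. Take $N=3$ and $K=2$. Let the costs at $n=0,1,2$ be $0,3,7$ for users 1 and 2, and $0,1,3$ for user 3. The unique optimum is $[0,0,2]$. Let $f(k)=k+2$, and let all estimates be exact except

$$\tilde L_1^t(1)=3+\frac{\cos\pi t}{t}.$$

Then A4) holds. Start from $s_0=[1,0,1]$ with $\mathcal C_0=\mathcal U$.

At an even step $k$, the algorithm selects $(i,j)=(1,2)$ and finds $\tilde a_1=3+1/(k+2)>3=\tilde b_2$, so it moves to $[0,1,1]$. At an odd step $k$, it selects $(i,j)=(2,1)$ and finds $\tilde a_2=3>3-1/(k+2)=\tilde b_1$, so it moves back. Every step is a correct neutral transfer, and the optimum is never reached.

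## VI. Conclusions and Future Work

For separable convex costs, the convergence theorem of [1] follows from one invariant and one drift inequality. Away from the optimal set, every correct step other than a neutral transfer lowers the potential (4). Assumption A4), with $f(k)\to\infty$, makes incorrect steps rare, and A5) keeps neutral transfers from stalling the process. We have not tried to optimize the constants in (7), and their best dependence on $K$ and $N$ is left for further study.

## Appendix I: Proof of the Lemma in Section III

*Proof of Lemma 3.1:* P1 follows from (1) and (3), since only transfers change the allocation.

For P2, consider a correct step from a clean state. A reset leads to $\mathcal C=\mathcal U$ and hence to a clean state. Two cases remain.

*Case 1: Removal.* No interval changes, so we need only show that $I_j$ meets every other interval $I_l$. If $l\notin\mathcal C$, this holds because the state was clean. If $l\in\mathcal C$, then (2) and (3) give $a_j\le a_l\le a_i\le b_j$, so $a_l\in I_j\cap I_l$.

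*Case 2: Transfer.* Only $I_i$ and $I_j$ change. Let $l\notin\mathcal C$. Before the step, $I_l$ meets both $I_j$ and $I_i$. Together with (3), this gives

$$a_l\le b_j\le a_i\le b_l,$$

so $I_l$ contains $b_j$ and $a_i$. The new interval of $j$ has left endpoint $b_j$, and the new interval of $i$ has right endpoint $a_i$. Hence $I_l$ meets both.

For P3, if $|\mathcal C|=1$, then at least one of any two distinct users lies outside $\mathcal C$. In a clean state their intervals therefore meet, and Theorem 1 applies. ■

## Appendix II: Proofs of the Lemmas in Section IV

*Proof of Lemma 4.1:* Choose $\gamma>0$ such that any two unequal finite values among all the $\Delta L_l(n)$ differ by at least $\gamma$. Suppose that at step $k$ every $L_l(n)$ is estimated with error less than $\gamma/4$. Then every finite $\Delta L_l(n)$ is estimated with error less than $\gamma/2$, and the infinite ones are exact. Thus each strict inequality between two true differences also holds between their estimates. Equivalently, each weak inequality between two estimated differences also holds between the true ones.

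By construction, a transfer or removal satisfies (2) and (3) for the estimates. It therefore satisfies them for the true values and is correct. Consequently,

$$\epsilon_k\le\sum_{l=1}^N\sum_{n=0}^K\operatorname{Prob}\Big[\big|\tilde L_l^{f(k)}(n)-L_l(n)\big|\ge\gamma/4\Big],$$

which tends to zero by A4) and $f(k)\to\infty$. (If the law of the estimates depends on the current state, with A4) holding for each state, apply this bound conditionally on each of the finitely many states.) ■

*Proof of Lemma 4.2:* If the step ends at an optimal allocation, the new value of $V$ is zero and both claims hold. Otherwise, by P1, the allocation is nonoptimal both before and after the step. There are two cases.

*Case 1: Reset.* By P3, the state before the step is not clean. The state after it is clean. Hence $V$ falls from $r(s)+1+N$ to $r(s)+N$.

*Case 2: Removal or transfer.* By P2, the step cannot introduce the extra term $N$ in (4), so it suffices to consider $r(s)+|\mathcal C|$. A removal lowers $|\mathcal C|$ by one and keeps $r(s)$. A transfer keeps $|\mathcal C|$. By (1) and (3), a neutral transfer keeps the cost and hence $r(s)$, while any other correct transfer lowers the cost and hence lowers $r(s)$ by at least one. ■
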